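# An Optimally Weighted Diagonal Test for High-Dimensional Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many two-sample mean tests use a weighted sum of squared coordinate differences, with weights computed from the marginal variances. We ask which weights are best and how many observations are needed to learn them. For dense alternatives the best weights are $(\Sigma\circ\Sigma)^{-1}\mathbf 1$, where $\circ$ is the entrywise product. For Gaussian data whose covariance matrix is well conditioned but otherwise arbitrary, we prove that the power of these weights is attainable if and only if $p=o(n^2)$. The test that attains it has finite-sample level for every $\Sigma$. We also find its exact asymptotic power when $p$ is proportional to $n^2$, by showing that the corrected entrywise square of a sample covariance matrix has the same resolvent approximation as a Wishart matrix with about $n^2/2$ degrees of freedom. Under a prior with many weak factors, the test is asymptotically most powerful among all tests when $n\ll p\ll n^2$, whereas no test improves on marginal-variance weights when $p\gg n^2$.

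## 1 Introduction

Consider independent samples $X_{1,1},\dots,X_{1,n_1}\sim N_p(\mu_1,\Sigma)$ and $X_{2,1},\dots,X_{2,n_2}\sim N_p(\mu_2,\Sigma)$, and the hypotheses
$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .$$
Write $n=n_1+n_2$, $n_0=n_1n_2/n$ and $D=\bar X_1-\bar X_2$, and let $S_n$ be the pooled sample covariance matrix. For large $p$, the matrix $S_n^{-1}$ in Hotelling's statistic is commonly replaced by a diagonal matrix. Bai and Saranadasa (1996) and Chen and Qin (2010) use equal weights, and Srivastava and Du (2008) use inverse sample variances. Starting from a Bayes factor, He, Xu and Zhou (2025) interpolate between these choices with $\Lambda_n=(\operatorname{diag}(S_n)+kI_p)^{-1}$ and
$$T_{\rm BF}=\frac{n_0D^\top\Lambda_nD-\operatorname{tr}(\Lambda_nS_n)}{\sqrt{2\left[\operatorname{tr}\{(\Lambda_nS_n)^2\}-(n-2)^{-1}\{\operatorname{tr}(\Lambda_nS_n)\}^2\right]}} .\tag{1}$$
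They discard the off-diagonal part of $S_n$ from the weights as unreliable, work with $p/n\to c_1\in(0,\infty)$, and observe that the power is sensitive to $k$.

The off-diagonal entries do remain in the denominator of (1), whose square is a quadratic form in the $p$ weights. This suggests a question. Can that denominator be used to choose all $p$ weights, instead of the single constant $k$, and for how large a $p$?

Existing methods that exploit correlation rely on additional conditions. Ridge versions of Hotelling's test are analyzed for $p$ proportional to $n$ (Li et al. 2020). Other tests assume a sparse or linearly structured precision matrix (Cai et al. 2014; Yang et al. 2024). Wang and Xu (2018) and Wang (2026) remove a few dominant principal components. The ratio $p/n^2$ also appears in their work, through the error in estimating those components. Here the eigenvalues are bounded and no structure is assumed, so $\Sigma$ cannot be estimated consistently once $p\gtrsim n$.

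We obtain three results. Let $\gamma=\lim 2p/n^2$.

1. If $\gamma=0$, a test with finite-sample level attains the power of the best diagonal weights. Its advantage over (1), whatever the choice of $k$, can be an arbitrarily large factor in signal-to-noise ratio.
2. If $0<\gamma<\infty$, we find the exact asymptotic power of that test. For $\gamma<1$, nearly unregularized weights lose the factor $\sqrt{1-2p/n^2}$ in signal-to-noise ratio. This is the counterpart of the factor $\sqrt{1-p/n}$ that Bai and Saranadasa (1996) found for Hotelling's test.
3. If $\gamma>0$, no test of any form attains the power of the best diagonal weights uniformly in $\Sigma$. Under a factor prior, the largest possible gain over the weights in (1) has order $1/(1+\gamma)$, and our test achieves this order.

The formula for the best weights is elementary. Weights that approximately solve the same linear system in squared correlations were used for heritability estimation by Speed et al. (2012). Our contribution concerns learning them.

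The main tool is a deterministic equivalent for the entrywise square of a sample covariance matrix. Fengler and Jung (2019), Pandit et al. (2024), Abou Assaly and Benigni (2025) and Benigni and Zaklani (2026) study related matrices when the $p$ rows of the data matrix are independent. The anisotropic laws of Fan et al. (2026) also concern independent vectors. In our problem, independent rows mean that $\Sigma$ is diagonal, and then there is no correlation to learn. Theorem 2 allows any $\Sigma$ of bounded norm.

Section 2 identifies the best weights. Section 3 constructs the test, derives its power and gives the bound for all tests. Section 4 evaluates the limits in an example, and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2 Two sample mean test based on diagonal weights

Put $Z=\sqrt{n_0}D$ and $\theta=\sqrt{n_0}(\mu_1-\mu_2)$, so that $Z\sim N_p(\theta,\Sigma)$. A fixed set of orthonormal within-sample contrasts gives independent $N_p(0,\Sigma)$ vectors $Y_1,\dots,Y_{n-2}$, which are independent of $Z$. Write $n-2=m+r$. We learn the weights from the $p\times m$ matrix $Y=(Y_1,\dots,Y_m)$ and reserve the other $r$ vectors for calibration. No observation is withheld from $Z$.

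For $w\in\mathbb R^p$ let $W=\operatorname{diag}(w)$. The test with weights $w$ rejects when
$$\frac{1+\#\{i\le r:\ Y_{m+i}^\top WY_{m+i}\ge Z^\top WZ\}}{r+1}\le\alpha .\tag{2}$$
This is the usual rank calibration for exchangeable variables, applied to reserved contrasts as in Wang (2026).

For fixed $w$, the null variance of $Z^\top WZ$ is $2\operatorname{tr}\{(W\Sigma)^2\}=2w^\top Kw$, where
$$K=\Sigma\circ\Sigma .$$
We compare tests by their average power under a prior that favors no direction,
$$\theta\sim N_p\big(0,\ t\sqrt{2/p}\,I_p\big),\qquad t>0\text{ fixed}.\tag{3}$$
Let $z_\alpha=\Phi^{-1}(1-\alpha)$, and define the *efficacy* of $w$ by
$$\mathcal E(w)=\frac{(\mathbf 1^\top w)^2}{p\,w^\top Kw}.$$

**Proposition 1.** *Let $w\neq0$ be any function of $Y$.*

1. *Under $H_0$, the test (2) has size $\lfloor\alpha(r+1)\rfloor/(r+1)$ for every positive definite $\Sigma$.*
2. *Suppose that Assumptions 1 and 2 hold, $\|w\|_\infty/\|w\|\to0$ in probability and $\|\theta\|_\infty\to0$. Then the power given $Y$ is*
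$$\Phi\Big(-z_\alpha+\frac{\theta^\top W\theta}{\sqrt{2w^\top Kw}}\Big)+o_P(1).$$
*If instead $\theta$ follows (3) and $\mathbf 1^\top w>0$, the average power given $Y$ is $\Phi(-z_\alpha+t\sqrt{\mathcal E(w)})+o_P(1)$.*

The proof is in Appendix B.1. By the Cauchy–Schwarz inequality, the efficacy is largest at $w^*=K^{-1}\mathbf 1$. Fix $k\ge0$, let $\Lambda=(\operatorname{diag}(\Sigma)+kI_p)^{-1}$, and write
$$\mathcal E^*=\mathcal E(w^*)=\frac{\mathbf 1^\top K^{-1}\mathbf 1}{p},\qquad \mathcal E_{\rm BF}=\mathcal E(\Lambda\mathbf 1).$$
Thus $\mathcal E_{\rm BF}$ is the efficacy of the population weights in (1).

The gap can be large. Suppose that all variances equal one, half of the features are independent, and the others form independent blocks of size $b$ with common correlation $1/2$. All the diagonal tests mentioned in Section 1 then have equal population weights. With $\ell=1+(b-1)/4$,
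$$\mathcal E_{\rm BF}=\frac{2}{1+\ell},\qquad \mathcal E^*=\frac{1+\ell}{2\ell},$$
and their ratio is unbounded in $b$.

## 3 Test statistic

Let $S=YY^\top/m$, let $d_S$ be the vector of its diagonal entries, and put
$$N=\frac{(m-1)(m+2)}2,\qquad \hat K=\frac{m^2}{2N}\Big(S\circ S-\frac1m d_Sd_S^\top\Big).$$
Then $w^\top\hat Kw$ is proportional to $\operatorname{tr}\{(WS)^2\}-m^{-1}\{\operatorname{tr}(WS)\}^2$, the variance estimator in (1). We show in Appendix B.2 that $\hat K$ is positive semidefinite with rank at most $N$.

With $\hat\Lambda=(\operatorname{diag}(S)+kI_p)^{-1}$ and $\lambda>0$, define
$$\hat w_\lambda=(\hat K+\lambda\hat\Lambda^{-1})^{-1}\mathbf 1,\qquad \hat c_\lambda=1-\frac1N\operatorname{tr}\{\hat K(\hat K+\lambda\hat\Lambda^{-1})^{-1}\}.$$
As $\lambda\to\infty$, these weights become proportional to those of He, Xu and Zhou. Let $L=\lceil\log n\rceil$ and $\mathcal L=\{i/L:1\le i\le L^2\}$. The **proposed test** is (2) with $w=\hat w_{\hat\lambda}$, where
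$$\hat\lambda\in\arg\max_{\lambda\in\mathcal L}\ \frac{\hat c_\lambda^2\,(\mathbf 1^\top\hat w_\lambda)^2}{p\,\hat w_\lambda^\top\hat K\hat w_\lambda}.\tag{4}$$
The factor $\hat c_\lambda^2$ corrects for overfitting, as in generalized cross-validation (Golub et al. 1979).

### 3.1 Ratio consistent estimators

For a positive definite matrix $\Omega$, let $c=c(\Omega)\in(0,1]$ be the unique solution of
$$1-c=\frac1N\operatorname{tr}\{cK(cK+\Omega)^{-1}\}.\tag{5}$$
This is the Marchenko–Pastur equation for $N$ independent observations with covariance $K$. The next theorem shows that it applies to $\hat K$, although $\hat K$ is built from only $m\approx\sqrt{2N}$ observations.

**Theorem 2.** *Suppose that $m\ge2$, $\|\Sigma\|\le\kappa$ and $p\le\kappa' m^2$. Let $\Omega\succeq\omega I_p$ be deterministic, with $0<\omega\le1$. Put $Q=(\hat K+\Omega)^{-1}$ and $\bar Q=(cK+\Omega)^{-1}$. For every deterministic unit vector $u$,*
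$$\|EQ-\bar Q\|+E|u^\top(Q-\bar Q)u|+E\|(Q-\bar Q)u\|_\infty\le \frac{C\log^3m}{\omega^{5}\sqrt m},$$
*where $C$ depends only on $\kappa$ and $\kappa'$.*

The proof is in Appendix B.2. To apply the theorem, take $\Omega=\lambda\Lambda^{-1}$, denote the resulting $c$ and $\bar Q$ by $c_\lambda$ and $\bar Q_\lambda$, and set
$$\bar w_\lambda=\bar Q_\lambda\mathbf 1,\qquad \chi_\lambda=\frac1N\operatorname{tr}\{(c_\lambda K\bar Q_\lambda)^2\}.$$

**Proposition 3.** *Under Assumptions 1–3, the following limits hold in probability, uniformly over $\lambda\in\mathcal L$:*
$$\frac{\mathbf 1^\top\hat w_\lambda}{\mathbf 1^\top\bar w_\lambda}\to1,\qquad \frac{(1-\chi_\lambda)\,\hat w_\lambda^\top K\hat w_\lambda}{\bar w_\lambda^\top K\bar w_\lambda}\to1,\qquad \frac{\hat w_\lambda^\top\hat K\hat w_\lambda}{\hat c_\lambda^2\,\hat w_\lambda^\top K\hat w_\lambda}\to1,\qquad \frac{\|\hat w_\lambda\|_\infty}{\|\hat w_\lambda\|}\to0 .$$

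The proof is in Appendix B.3. The third limit says that the criterion in (4) is ratio consistent for $\mathcal E(\hat w_\lambda)$.

### 3.2 Asymptotic power

**Theorem 4.** *Under Assumptions 1–3, the average power $g(t)$ of the proposed test satisfies*
$$g(t)-\Phi\big(-z_\alpha+t\sqrt{\bar{\mathcal E}}\big)\to0,\qquad \bar{\mathcal E}=\max_{\lambda\in\mathcal L}\,(1-\chi_\lambda)\,\mathcal E(\bar w_\lambda).$$
*Moreover:*

1. *If $\gamma=0$, then $\bar{\mathcal E}=\mathcal E^*+o(1)$.*
2. *If $\gamma<1$, then $\mathcal E(\hat w_{1/L})=(1-\gamma)\mathcal E^*+o_P(1)$ and $\bar{\mathcal E}\ge(1-\gamma)\mathcal E^*-o(1)$.*
3. *For every finite $\gamma$, with $C$ depending only on $\kappa$ and $k$,*
$$\bar{\mathcal E}\ge\mathcal E_{\rm BF}+\frac{(\mathcal E^*-\mathcal E_{\rm BF})^2}{C(1+\gamma)}-o(1).$$

The proof is in Appendix B.4. Part 1 covers the whole regime $p/n\to c_1$ in which (1) was studied. Part 2 gives the loss $1-p/N$ that Reed et al. (1974) obtained for weights estimated from a true Wishart matrix. Part 3 shows a strict improvement on the weights in (1) at every finite $\gamma$, unless those weights are already asymptotically optimal.

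### 3.3 A power bound for all tests

We now place a prior on $\Sigma$. Let $\rho$ be a nonconstant random variable with finitely many values in $[0,1)$ and mean $\bar\rho$, and let $\rho_1,\dots,\rho_p$ be independent copies. Given these, let $\Gamma$ be a $p\times q$ matrix with independent rows $N_q(0,\rho_jI_q/q)$, and set
$$\Sigma=\operatorname{diag}(1-\rho_1,\dots,1-\rho_p)+\Gamma\Gamma^\top,\qquad p/q\to\beta\in(0,\infty).\tag{6}$$
Feature $j$ draws a fraction of about $\rho_j$ of its variance from $q$ weak factors. Each correlation is $O_P(p^{-1/2})$, far below its sampling error when $n=o(p)$.

Take $n_1\mu_1+n_2\mu_2=0$. Under $H_1$, draw $\theta$ from (3) independently of $\Sigma$. For an independent $\zeta\sim N(0,1)$ and $0<\gamma<\infty$, define
$$\nu_\gamma=E\Big[\big\{E\big(\rho\mid\sqrt{\beta/\gamma}\,\rho+\zeta\big)\big\}^2\Big].$$
Put $\nu_0=E\rho^2$, $\nu_\infty=\bar\rho^2$ and
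$$e(\gamma)=1-\frac{\beta\bar\rho^2}{1+\beta\nu_\gamma}.$$

**Theorem 5.** *Under the prior (6), suppose that $n\to\infty$, $n=o(p)$ and $2p/n^2\to\gamma\in[0,\infty]$.*

1. *$\mathcal E^*\to e(0)$ and $\mathcal E_{\rm BF}\to e(\infty)$ in probability.*
2. *Every sequence of tests with average size at most $\alpha+o(1)$ has average power at most $\Phi(-z_\alpha+t\sqrt{e(\gamma)})+o(1)$.*
3. *If $\gamma>0$, then $e(\gamma)<e(0)$ and $e(\gamma)\le e(\infty)+\beta^3/(4\gamma)$.*

The proof is in Appendix B.5. The tests in part 2 may use all the data and may depend on the prior. Together with Theorem 4, this gives three regimes under (6).

- If $n\ll p\ll n^2$, the proposed test is asymptotically most powerful among all tests. It therefore matches the exact Bayes factor test without knowing the prior.
- If $p\asymp n^2$, the largest gain in efficacy over $\mathcal E_{\rm BF}$ lies between two positive multiples of $1/(1+\gamma)$, and the proposed test achieves the lower one.
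- If $p\gg n^2$, no test improves asymptotically on the weights $\Lambda\mathbf 1$.

**Corollary 6.** *Fix $\kappa>1$, $t>0$ and $\alpha\in(0,1)$, and let $n,p\to\infty$. Consider the class of all $\Sigma$ satisfying Assumption 1. There exist tests with level $\alpha$ on this class and average power at least $\Phi(-z_\alpha+t\sqrt{\mathcal E^*})-o(1)$, uniformly on the class, if and only if $p=o(n^2)$.*

## 4 Numerical illustration

In (6), let $\beta=64$ and let $\rho$ equal $0$ or $1/2$ with equal probability. Then $e(\infty)=1/5$ and $e(0)=5/9$.

By (13) below, the indicators of the two groups of features are approximate eigenvectors of $K$ with eigenvalues $1$ and $9$. Also $\|K-I_p\|_F=O_P(1)$. Writing $x=c_\lambda/\{c_\lambda+\lambda(1+k)\}$, we obtain $1-c_\lambda\approx\gamma x$ and $\chi_\lambda\approx\gamma x^2$. The efficacy in Theorem 4 therefore tends to
$$\sup_{0<x<\min(1,1/\gamma)}(1-\gamma x^2)\,\frac{(2+8x)^2}{2\{(1+8x)^2+9\}}.$$

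**Table 1.** Limiting average power for $t=3$ and $\alpha=0.05$. The entries are values of the limit formulas, not simulation results.

| $\gamma=\lim 2p/n^2$ | 0 | 0.1 | 1 | 4 |
|---|---|---|---|---|
| Weights $\Lambda\mathbf 1$, any $k$ | 0.38 | 0.38 | 0.38 | 0.38 |
| Proposed test | 0.72 | 0.70 | 0.63 | 0.55 |
| Bound for all tests, $n=o(p)$ | 0.72 | 0.72 | 0.71 | 0.64 |

## 5 Conclusion

Off-diagonal sample covariances can be too noisy to estimate $\Sigma$ and still determine the best diagonal test. The sample size needed for this is $n\gg\sqrt p$, and no procedure can lower it.

The results have limits. They assume Gaussian data, and the power results assume a bounded spectrum. Optimality refers to average power under (3). Some optimal weights may be negative, so power can be lost against a difference concentrated on those coordinates. For $0<\gamma<\infty$ we have determined the exact power of the proposed test and the order of the best possible gain, but the constants in Theorems 4 and 5 do not match.

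## Appendix A Assumptions and useful results

### A.1 Assumptions

1. $\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p$ for a fixed $\kappa$.
2. $n,p,r\to\infty$ and $r=o(n)$.
3. $2p/n^2\to\gamma\in[0,\infty)$.

Assumptions 2 and 3 give $p/N\to\gamma$. The sequence of covariance matrices is arbitrary, so limits proved under Assumption 1 are uniform over that class. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $y_j^\top$ is the $j$th row of $Y$.

### A.2 Useful results

**Lemma 7** (Schur product theorem). *If $A,B\succeq0$, then $\lambda_{\min}(A)\operatorname{diag}(B)\preceq A\circ B\preceq\|A\|\operatorname{diag}(B)$.*

Under Assumption 1, the eigenvalues of $K$ therefore lie in $[\kappa^{-2},\kappa^2]$. Its entries are nonnegative, and its row sums are $(\Sigma^2)_{jj}\le\kappa^2$.

**Lemma 8** (Levina and Vershynin 2012). *For a deterministic symmetric matrix $A$ with largest column norm $\|A\|_{1,2}$,*
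$$E\|A\circ(S-\Sigma)\|\le C\log^3(2p)\big(\|A\|_{1,2}\,m^{-1/2}+\|A\|\,m^{-1}\big)\|\Sigma\|.$$

**Lemma 9** (Maurey–Pisier inequality; Pisier 1986). *Let $F$ be a smooth map into a finite-dimensional normed space, with polynomially bounded derivative. If $Y'$ is an independent copy of the centered Gaussian matrix $Y$, then*
$$E\|F(Y)-EF(Y)\|^2\le(\pi/2)^2E\|dF_Y(Y')\|^2.$$

We use Lemma 9 as follows. Suppose that $\|dF_Y(A)\|_F\le\ell(Y)\|A\|_F$ for all $A$. Given $Y$, each unit linear functional of $dF_Y(Y')$ is centered Gaussian with variance at most $\kappa\ell(Y)^2$. The usual bound for a maximum of Gaussian variables gives
$$E\|F-EF\|^2\le C\kappa\,\mathsf d\,E\ell(Y)^2.\tag{7}$$
Here $\mathsf d=1$ for scalars, $\mathsf d=\log(2p)$ for the sup norm on $\mathbb R^p$, and $\mathsf d=m$ for the operator norm on symmetric $m\times m$ matrices. The last case uses a $1/4$-net of the sphere.

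When $\|\Sigma\|\le\kappa$ and $p\le\kappa'm^2$, standard Gaussian tail bounds also give
$$E\max_j\|y_j\|^4\le Cm^2,\qquad E\|Y\|^2\le Cm^2,\qquad E\max_j|S_{jj}-\Sigma_{jj}|\le C\sqrt{\frac{\log m}{m}}.\tag{8}$$

## Appendix B Proofs

### B.1 Proof of Proposition 1

Under $H_0$ and given $Y$, the $r+1$ quadratic forms in (2) are independent with a common continuous law. The rank of $Z^\top WZ$ is uniform, which proves part 1.

For part 2, condition on $Y$ and write $Z=\theta+Z_0$. The variable $Z_0^\top WZ_0-\operatorname{tr}(W\Sigma)$ is a linear combination of independent centered $\chi_1^2$ variables. Its coefficients are at most $\kappa\|w\|_\infty$ in absolute value, and its variance is $2w^\top Kw\ge2\kappa^{-2}\|w\|^2$. It is asymptotically normal by Lyapunov's theorem.

The cross term $2\theta^\top WZ_0$ has variance at most $4\kappa\|\theta\|_\infty^2\|w\|^2$ and is negligible. The left side of (2) differs by $O_P(r^{-1/2})$ from the null upper-tail probability at $Z^\top WZ$. These facts give the power formula.

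Under (3), $\|\theta\|_\infty\to0$ in probability and $\theta^\top W\theta=t\sqrt{2/p}\,\{\mathbf 1^\top w+O_P(\|w\|)\}$. This gives the last claim. ∎

### B.2 Proof of Theorem 2

We follow the method of Gaussian integration by parts combined with a variance bound (see Pastur and Shcherbina 2011). The dependence within $\hat K$ enters through one $m\times m$ matrix $H$, which we show is nearly a multiple of the identity.

*Step 1: a factorization.* Let $B_1,\dots,B_N$ be a Frobenius-orthonormal basis of the symmetric $m\times m$ matrices with trace zero. Define the $p\times N$ matrix $V$ by
$$V_{ja}=y_j^\top B_ay_j/\sqrt{2N}.$$
Then
$$\sum_aV_{ja}B_a=(2N)^{-1/2}\big(y_jy_j^\top-\|y_j\|^2I_m/m\big)=:\Psi_j.$$
Taking inner products of the $\Psi_j$ gives $VV^\top=\hat K$.

The matrix $\sum_aB_a^2$ does not depend on the basis, so it is invariant under orthogonal conjugation. Its trace is $N$, and hence $\sum_aB_a^2=(N/m)I_m$.

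For a symmetric $N\times N$ matrix $A$, put $\mathcal T(A)=(m/N)\sum_{a,b}A_{ab}B_aB_b$. We claim that
$$\mathcal T(I_N)=I_m,\qquad \operatorname{tr}\mathcal T(A)=\frac mN\operatorname{tr}A,\qquad\|\mathcal T(A)\|_F^2\le\frac mN\|A\|_F^2.\tag{9}$$
The first two identities are immediate. For the inequality, change the basis $(B_a)$ so that $A$ is diagonal. For a unit vector $x$, the numbers $(m/N)\|B_ax\|^2$ sum to one, so Jensen's inequality gives
$$\{x^\top\mathcal T(A)x\}^2\le\frac mN\sum_aA_{aa}^2\|B_ax\|^2.$$
Summing over an orthonormal eigenbasis of $\mathcal T(A)$ proves (9).

*Step 2: concentration.* Put $P=V^\top QV$ and $H=\mathcal T(P)$. We have $0\preceq P\preceq I_N$ and $\|Q\|\le\omega^{-1}$. Since $Q\hat KQ\preceq Q$, also $\|QV\|\le\omega^{-1/2}$. Differentiation gives
$$dQ=-Q(dV\,V^\top+V\,dV^\top)Q,\qquad dP=(I_N-P)\,dV^\top QV+V^\top Q\,dV\,(I_N-P).$$
By Bessel's inequality,
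$$\|dV\|_F^2\le\frac2N\max_j\|y_j\|^2\,\|dY\|_F^2.$$
By (8) and (9), the squared local Lipschitz constants of $Q$ and $H$, as functions of $Y$, have expectations at most $C/(\omega^3m)$ and $C/(\omega m^2)$ respectively. Thus (7) yields
$$E|u^\top(Q-EQ)u|^2+E\|(Q-EQ)u\|_\infty^2\le\frac{C\log m}{\omega^3m},\qquad E\|H-EH\|^2\le\frac C{\omega m}.\tag{10}$$

For an orthogonal matrix $O$, replacing $Y$ by $YO$ preserves the law of $Y$ and the value of $Q$. It conjugates $H=(m/N)\sum_{j,l}Q_{jl}\Psi_j\Psi_l$ by $O$. Therefore $EH=hI_m$, and (9) gives
$$h=N^{-1}E\operatorname{tr}P=N^{-1}E\operatorname{tr}(\hat KQ)\in[0,1].$$

*Step 3: integration by parts.* Since $\operatorname{tr}B_a=0$, Gaussian integration by parts in one factor $y_j$ gives
$$E\{V_{ja}f(V)\}=\frac1N\sum_{l,b}\Sigma_{jl}\,E\Big\{y_j^\top B_aB_by_l\,\frac{\partial f}{\partial V_{lb}}\Big\}$$
for smooth $f$ with bounded derivative. For $f=(V^\top Qu)_a$,
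$$\frac{\partial f}{\partial V_{lb}}=(I_N-P)_{ab}(Qu)_l-(V^\top Qe_l)_a(V^\top Qu)_b.$$
Let $v$ be a unit vector. Multiplying by $v_j$ and summing over $j$ and $a$, we obtain
$$E(v^\top\hat KQu)=E\Big[v^\top\Big\{\Sigma\circ\frac{Y(I_m-H)Y^\top}m\Big\}Qu\Big]-ER,\tag{11}$$
where
$$R=\frac1N\sum_{j,l}v_j\Sigma_{jl}\,y_j^\top G(e_l)G(u)y_l,\qquad G(x)=\sum_a(V^\top Qx)_aB_a.$$

We have $\|G(x)\|_F\le\omega^{-1/2}\|x\|$. The Cauchy–Schwarz inequality in $l$ gives
$$|R|\le\frac{\|\Sigma\operatorname{diag}(v)Y\|_F\,\|YG(u)\|_F}{N\sqrt\omega}\le\frac{\kappa\max_j\|y_j\|\,\|Y\|}{N\omega}.$$
By (8), $E|R|\le C\omega^{-1}m^{-1/2}$.

Next, $Y(H-hI_m)Y^\top$ lies between $\pm\|H-hI_m\|YY^\top$ in the semidefinite order. Lemma 7 therefore gives
$$\|\Sigma\circ\{Y(H-hI_m)Y^\top/m\}\|\le\kappa\|H-hI_m\|\max_j\|y_j\|^2/m.$$
By (8) and (10), the expectation of this bound is at most $C(\omega m)^{-1/2}$. Finally, Lemma 8 gives $E\|\Sigma\circ S-K\|\le Cm^{-1/2}\log^3m$.

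Insert these three bounds in (11) and take the supremum over $u$ and $v$. With $c'=1-h$,
$$\|E(\hat KQ)-c'K\,EQ\|\le\varepsilon,\qquad\varepsilon=C\omega^{-3/2}m^{-1/2}\log^3m.\tag{12}$$

*Step 4: the fixed point.* Let $Q'=(c'K+\Omega)^{-1}$. Since $\hat KQ=I_p-\Omega Q$, (12) implies $\|EQ-Q'\|\le\varepsilon/\omega$. Taking traces in (12) and using $p/N\le C$ gives
$$1-c'=N^{-1}\operatorname{tr}(c'KQ')+O(\varepsilon/\omega).$$
The function $x\mapsto x+N^{-1}\operatorname{tr}\{xK(xK+\Omega)^{-1}\}$ vanishes at zero and has derivative at least one on $[0,\infty)$. Hence (5) has a unique solution, and $|c-c'|\le C\varepsilon/\omega$. It follows that $\|Q'-\bar Q\|\le C\varepsilon/\omega^3$. Together with (10), this proves the theorem. ∎

### B.3 Proof of Proposition 3

We drop the subscript $\lambda$ and put $u=\mathbf 1/\sqrt p$ and $\Omega=\lambda\Lambda^{-1}$. Both $\|\Omega\|$ and $\|\Omega^{-1}\|$ are $O(\log n)$.

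Write $O_*(a_n)$ for a quantity bounded by $a_n(\log n)^C$ simultaneously on $\mathcal L$, with probability tending to one. Since $|\mathcal L|=L^2$, Markov's inequality turns Theorem 2 into bounds of size $O_*(m^{-1/2})$.

*Step 1: linear terms.* By (8), $\hat Q=(\hat K+\lambda\hat\Lambda^{-1})^{-1}$ satisfies $\|\hat Q-Q\|=O_*(m^{-1/2})$. The identity $\hat K\hat Q=I_p-\lambda\hat\Lambda^{-1}\hat Q$ shows that $\|\hat K\hat Q-\hat KQ\|$ has the same order. We may therefore replace $\hat Q$ by $Q$ throughout. Theorem 2 gives
$$p^{-1}|\mathbf 1^\top(\hat w-\bar w)|+p^{-1/2}\|\hat w-\bar w\|_\infty+|\hat c-c|=O_*(m^{-1/2}).$$
For the last term, we used $\operatorname{tr}(\hat KQ)=p-\sum_j\Omega_{jj}Q_{jj}$ and applied the theorem to the coordinate vectors.

*Step 2: quadratic terms.* For $0\le s\le1$ define
$$f_1(s)=u^\top(\hat K+sK+\Omega)^{-1}u,\qquad f_2(s)=u^\top\{\hat K/(1+s)+\Omega\}^{-1}u.$$
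Then $f_1'(0)=-u^\top QKQu$ and $f_2'(0)=u^\top Q\hat KQu$. Put
$$F(x)=u^\top(xK+\Omega)^{-1}u,\qquad \tau(x)=N^{-1}\operatorname{tr}\{K(xK+\Omega)^{-1}\}.$$
Apply Theorem 2 with $\Omega+sK$ and with $(1+s)\Omega$. In each case let $c_s$ be the corresponding solution of (5). We obtain
$$f_i(s)=F(x_i(s))+O_*(m^{-1/2}),$$
where $x_1=c_s+s$ and $x_2=c_s/(1+s)$. Equation (5) becomes $s=\varphi_i(x_i)$, with
$$\varphi_1(x)=x-\frac1{1+\tau(x)},\qquad\varphi_2(x)=\frac1x-1-\tau(x).$$

Diagonalizing $\Omega^{-1/2}K\Omega^{-1/2}$ shows that $0\le-x\tau'(x)\le\tau(x)\le\tau(0)$ and $\chi=-c^2\tau'(c)$. In both cases $c_s\ge1/\{1+\tau(0)\}\ge1/(C\log n)$, and
$$\varphi_1'(x_1)=1+c_s^2\tau'(x_1)\ge c_s,\qquad-\varphi_2'(x_2)=\frac{1+x_2^2\tau'(x_2)}{x_2^2}\ge c_s.$$
The first two derivatives of $x_i$, $F\circ x_i$ and $f_i$ on $[0,1]$ are therefore bounded by a power of $\log n$. Also
$$x_1'(0)=\frac1{1-\chi},\qquad x_2'(0)=-\frac{c^2}{1-\chi}.$$
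Comparing difference quotients at $s=m^{-1/4}$ gives
$$u^\top QKQu=\frac{u^\top\bar QK\bar Qu}{1-\chi}+O_*(m^{-1/4}),\qquad u^\top Q\hat KQu=\frac{c^2\,u^\top\bar QK\bar Qu}{1-\chi}+O_*(m^{-1/4}).$$
Each of $c$, $u^\top\bar Qu$ and $u^\top\bar QK\bar Qu$ is at least $(\log n)^{-C}$. The three ratio limits follow.

*Step 3: the sup norm.* The matrix $A=(cK+\Omega)/(c+\lambda)$ has eigenvalues in $[C_0^{-1},C_0]$ and absolute row sums at most $C_0$, where $C_0$ depends only on $\kappa$ and $k$. For each integer $d\ge1$,
$$A^{-1}=C_0^{-1}\sum_{i=0}^{d-1}(I_p-A/C_0)^i+(I_p-A/C_0)^dA^{-1}.$$
Since $\bar w$ is proportional to $A^{-1}\mathbf 1$ and $\|A^{-1}\mathbf 1\|\ge\sqrt p/C_0$,
$$\frac{\|\bar w\|_\infty}{\|\bar w\|}\le\frac{2^d}{\sqrt p}+C_0^2(1-C_0^{-2})^d.$$
Let $p\to\infty$ and then $d\to\infty$, so that this ratio tends to zero uniformly in $\lambda$. Step 1 gives $\|\hat w-\bar w\|_\infty=o_P(\|\bar w\|)$. The second ratio limit gives $\|\hat w\|\ge\|\bar w\|/C$ with probability tending to one. This proves the last limit. ∎

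### B.4 Proof of Theorem 4

By Proposition 3, both $\mathcal E(\hat w_\lambda)$ and the criterion in (4) equal $(1-\chi_\lambda)\mathcal E(\bar w_\lambda)\{1+o_P(1)\}$, uniformly on $\mathcal L$. All efficacies are at most $\kappa^2$. Hence $\mathcal E(\hat w_{\hat\lambda})=\bar{\mathcal E}+o_P(1)$, and Proposition 1 gives the power formula.

From here on, constants depend only on $\kappa$ and $k$. Let $a_1,\dots,a_p\in[C^{-1},C]$ be the eigenvalues of $A=\Lambda^{1/2}K\Lambda^{1/2}$, and put $\epsilon=c_\lambda/\lambda$. Then $\bar w_\lambda$ is proportional to $\Lambda^{1/2}(I_p+\epsilon A)^{-1}\Lambda^{1/2}\mathbf 1$, and
$$1-c_\lambda=\frac1N\sum_i\frac{\epsilon a_i}{1+\epsilon a_i},\qquad\chi_\lambda=\frac1N\sum_i\Big(\frac{\epsilon a_i}{1+\epsilon a_i}\Big)^2.$$

Let $\xi$ have the spectral distribution of $A$ at the unit vector proportional to $\Lambda^{1/2}\mathbf 1$, and put $\bar\Lambda=\operatorname{tr}(\Lambda)/p$. For a positive function $\psi$,
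$$\mathcal E\big(\Lambda^{1/2}\psi(A)\Lambda^{1/2}\mathbf 1\big)=\bar\Lambda\,\frac{\{E\psi(\xi)\}^2}{E\{\xi\psi(\xi)^2\}}.$$
The choices $\psi(\xi)=1$, $1/\xi$ and $1/(1+\epsilon\xi)$ give $\mathcal E_{\rm BF}$, $\mathcal E^*$ and $\mathcal E(\bar w_\lambda)$ respectively.

*Parts 1 and 2.* Suppose that $\gamma<1$ and $\lambda=1/L$. Since $c_\lambda\ge1-p/N$, we have $\epsilon\to\infty$. Thus $\chi_\lambda\to\gamma$, and $\epsilon/(1+\epsilon\xi)\to1/\xi$ uniformly. It follows that $\mathcal E(\bar w_\lambda)=\mathcal E^*+o(1)$, which proves part 2. Part 1 follows because $\bar{\mathcal E}\le\mathcal E^*$.

*Part 3.* Put $\Delta=\mathcal E^*-\mathcal E_{\rm BF}$. Then
$$\Delta=\frac{\bar\Lambda}{(E\xi)^2}\,E\frac{(\xi-E\xi)^2}{\xi}\le C\operatorname{Var}(\xi).$$
Taylor's formula, uniformly for $0\le\epsilon\le1$, gives
$$\mathcal E(\bar w_\lambda)=\mathcal E_{\rm BF}+\frac{2\bar\Lambda\operatorname{Var}(\xi)}{(E\xi)^2}\,\epsilon+O(\epsilon^2).$$
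For large $n$, we have $1-c_\lambda\le C(1+\gamma)/\lambda$ and $\chi_\lambda\le C(1+\gamma)/\lambda^2$. So there is a constant $C_1\ge1$ such that $\lambda\ge C_1(1+\gamma)$ implies $c_\lambda\ge1/2$ and
$$(1-\chi_\lambda)\mathcal E(\bar w_\lambda)\ge\mathcal E_{\rm BF}+\frac{\Delta}{C_1\lambda}-\frac{C_1(1+\gamma)}{\lambda^2}.$$

It suffices to consider subsequences on which $\Delta\to\Delta_0\in[0,\kappa^2]$. If $\Delta_0=0$, take $\lambda=L$. Otherwise take the fixed integer $\lambda=\lceil2\kappa^2C_1^2(1+\gamma)/\Delta_0\rceil$, which eventually belongs to $\mathcal L$. In each case the last display gives part 3. ∎

### B.5 Proof of Theorem 5

*Part 1.* Let $\rho_{\max}$ be the largest value of $\rho$. The standard bound on the norm of a Gaussian matrix shows that the spectrum of $\Sigma$ lies in
$$[\,1-\rho_{\max},\ 1+\rho_{\max}(1+\sqrt\beta)^2+o_P(1)\,].$$
Also $\max_j|\Sigma_{jj}-1|\to0$ in probability.

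Let $g_j^\top$ be the rows of $\Gamma$, put $\boldsymbol\rho=(\rho_1,\dots,\rho_p)^\top$, and let $x$ be $\mathbf 1$ or $\boldsymbol\rho$. Then
$$(Kx)_j=\Sigma_{jj}^2x_j+\sum_{l\ne j}x_l(g_j^\top g_l)^2.$$
Given $\boldsymbol\rho$ and $g_j$, the summands are independent, with means $x_l\rho_l\|g_j\|^2/q$ and variances at most $2\|g_j\|^4/q^2$. Moreover, $\|g_j\|^2-\rho_j\to0$ in $L^4$. Consequently, in Euclidean norm,
$$K\mathbf 1=\mathbf 1+\beta\bar\rho\,\boldsymbol\rho+o_P(\sqrt p),\qquad K\boldsymbol\rho=(1+\beta\nu_0)\boldsymbol\rho+o_P(\sqrt p).\tag{13}$$
Since $\|K^{-1}\|$ is bounded,
$$K^{-1}\mathbf 1=\mathbf 1-\frac{\beta\bar\rho}{1+\beta\nu_0}\boldsymbol\rho+o_P(\sqrt p).$$
Hence $\mathcal E^*\to e(0)$. Likewise $\mathcal E_{\rm BF}=\mathcal E(\mathbf 1)+o_P(1)\to1/(1+\beta\bar\rho^2)=e(\infty)$.

*Part 2.* We reveal some latent variables to the test, which can only increase the best attainable power.

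*Step 1: reduction to independent coordinates.* Because $n_1\mu_1+n_2\mu_2=0$, the scaled grand mean is one more $N_p(0,\Sigma)$ vector. The data are thus equivalent to $(Z,Y)$, where in this proof $Y$ has $d=n-1$ columns. Write
$$(Z,Y)=(\theta,0)+\Gamma\,(f,F)+\operatorname{diag}(1-\rho_j)^{1/2}\,\Xi,$$
where $f\in\mathbb R^q$, $F\in\mathbb R^{q\times d}$ and $\Xi$ have independent standard normal entries. Given $(f,F)$, the triples $(\rho_j,Z_j,y_j)$ are independent and identically distributed.

Split $f=f_\parallel+f_\perp$ along the column space of $F$, and reveal $\mathcal G=(F,f_\parallel)$. If $\gamma=0$, reveal $\boldsymbol\rho$ as well. Define $\eta$ by
$$\|f_\perp\|^2/q=1-d/q+\eta\sqrt{2/p}.$$
The variable $\|f_\perp\|^2$ is $\chi^2_{q-d}$ and is independent of $\mathcal G$. So $\eta$ is independent of $\mathcal G$ and converges in law to $N(0,\beta)$.

The quantities $M=F^\top F/q-I_d$ and $b=F^\top f/q$ are functions of $\mathcal G$. Given $\mathcal G$, $\eta$ and $\rho_j=\rho$, Gaussian conditioning gives
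$$y_j\sim N(0,I_d+\rho M),\qquad Z_j\mid y_j\sim N\big(\mu_\rho(y_j),\ s_\rho+\sqrt{2/p}\,(t+\rho\eta)\big),\tag{14}$$
where
$$\mu_\rho(y)=\rho\, b^\top(I_d+\rho M)^{-1}y,\qquad s_\rho=1+\rho\,\frac{\|f_\parallel\|^2-d}q-\rho^2b^\top(I_d+\rho M)^{-1}b.$$
The null hypothesis corresponds to $t=0$.

Since $d\to\infty$ and $d=o(q)$, we have, in probability,
$$\|M\|\to0,\qquad\|b\|\to0,\qquad\|f_\parallel\|^2/q\to0,\qquad q\|M\|_F^2/d^2\to1.\tag{15}$$
The last limit holds because $\|M\|_F^2$ has mean $d(d+1)/q$ and variance $O(d^3/q^2)$. In Steps 2 and 3 we fix a sequence of values of $\mathcal G$ satisfying (15), and work under the law (14) with $(t,\eta)=(0,0)$.

*Step 2: local asymptotic normality.* Put
$$\zeta_j=\frac{Z_j-\mu_{\rho_j}(y_j)}{\sqrt{s_{\rho_j}}},\qquad U_j=\frac{\zeta_j^2-1}{\sqrt2\,s_{\rho_j}}.$$
Then $\zeta_j$ is standard normal and independent of $(\rho_j,y_j)$. The likelihood ratio of $(\rho_j,Z_j,y_j)$ at $h=(t,\eta)^\top$ is
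$$1+p^{-1/2}(t+\rho_j\eta)U_j+O_{L^2}(p^{-1}),$$
uniformly for bounded $h$, and the remainder has mean zero. The likelihood ratio of the observed part of the triple is the conditional expectation of this expression. Its score is
$$\dot\ell_j=E\{(1,\rho_j)^\top U_j\mid\text{observed part}\},$$
which is centered and has bounded fourth moments. We claim that
$$E(\dot\ell_j\dot\ell_j^\top)\to J=\begin{pmatrix}1&\bar\rho\\ \bar\rho&\nu_\gamma\end{pmatrix}.\tag{16}$$
For $\gamma=0$ this is immediate, since $\rho_j$ is observed and $s_\rho\to1$.

Suppose that $\gamma>0$. By (15), $\mu_{\rho'}(y_j)\to0$ in $L^4$ and $s_{\rho'}\to1$ for each of the finitely many values $\rho'$. Hence $U_j-(Z_j^2-1)/\sqrt2\to0$ in $L^2$. Bayes' formula also shows that $E(\rho_j\mid Z_j,y_j)-\hat\rho_j\to0$ in probability, where $\hat\rho_j=E(\rho_j\mid y_j)$. Therefore
$$\dot\ell_j=(1,\hat\rho_j)^\top(\zeta_j^2-1)/\sqrt2+o_{L^2}(1),$$
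and it remains to find the limit of $E\hat\rho_j^2$.

Put $\varsigma=\beta/\gamma$, so that $\|M\|_F^2\to2\varsigma$. Let $T_0=(y_j^\top My_j-\operatorname{tr}M)/2$. Since $\|M\|\to0$, the log density ratio of $N(0,I_d+\rho'M)$ to $N(0,I_d)$ at $y_j$ is
$$\rho'T_0-\rho'^2\varsigma/2+o_P(1).$$
Given $\rho_j=\rho$, the variable $T_0$ converges in law to $N(\rho\varsigma,\varsigma)$. These limits are the log likelihood ratios for the observation $\sqrt\varsigma\rho+\zeta$. Bayes' formula and bounded convergence give $E\hat\rho_j^2\to\nu_\gamma$, which proves (16).

Multiplying over $j$ and expanding the logarithm, the full likelihood ratio satisfies
$$\log L_h=h^\top T-\tfrac12h^\top Jh+o_P(1),\qquad T=p^{-1/2}\sum_j\dot\ell_j\Rightarrow N(0,J),\tag{17}$$
along every bounded sequence of $h$.

*Step 3: integrating over $\eta$.* Along a convergent sequence of $h$, both $L_h$ and its weak limit have mean one, so $L_h$ is uniformly integrable. On any event $\{\|T\|\le R\}$, the approximation of $L_h$ given by (17) therefore holds in $L^1$, uniformly for bounded $h$.

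Let $\bar L_t$ be the integral of $L_{(t,\eta)}$ over the law of $\eta$. The region $|\eta|>R'$ contributes $P(|\eta|>R')$ to its expectation, which is uniformly small for large $R'$. It follows that $(\bar L_t,\bar L_0)$ converges in law to the corresponding pair for the experiment
$$T\mid\eta\sim N\big(J(t,\eta)^\top,J\big),\qquad\eta\sim N(0,\beta).\tag{18}$$
All these likelihood ratios have mean one. Hence $E(\bar L_t-A\bar L_0)_+$ converges to its value in (18) for each $A>0$.

To solve (18), put $a=\nu_\gamma-\bar\rho^2$. Given $\eta$, the variables
$$T_1\sim N(t+\bar\rho\eta,1),\qquad T_2-\bar\rho T_1\sim N(a\eta,a)$$
are independent. The law of the second does not involve $t$. Conditionally on the second, $T_1$ is normal with mean $t$ plus a known quantity, and with variance
$$1+\frac{\beta\bar\rho^2}{1+\beta a}=\frac1{e(\gamma)}.$$
The Neyman–Pearson test in (18) thus has power $\pi^*=\Phi(-z_\alpha+t\sqrt{e(\gamma)})$. If $A$ is its likelihood ratio threshold, the limit of $E(\bar L_t-A\bar L_0)_+$ is $\pi^*-A\alpha$.

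*Step 4: averaging over $\mathcal G$.* For any test,
$$\text{average power}-A\times\text{average size}\le E\big[E\{(\bar L_t-A\bar L_0)_+\mid\mathcal G\}\big].$$
The inner expectation lies in $[0,1]$. By (15) and Step 3, it tends in probability to $\pi^*-A\alpha$. This proves part 2.

*Part 3.* For $\gamma>0$, the posterior of $\rho$ given $\sqrt\varsigma\rho+\zeta$ is nondegenerate. Hence $\nu_\gamma<\nu_0$ and $e(\gamma)<e(0)$.

The mutual information between $\rho$ and this observation is at most $\varsigma/2$. Since $0\le\rho\le1$, Pinsker's inequality gives $\nu_\gamma-\bar\rho^2\le\varsigma/4$. Therefore
$$e(\gamma)-e(\infty)\le\beta^2(\nu_\gamma-\bar\rho^2)\le\frac{\beta^3}{4\gamma}.\qquad∎$$

### B.6 Proof of Corollary 6

If $p=o(n^2)$, apply Proposition 1 and part 1 of Theorem 4 with $r=\lceil\sqrt n\rceil$.

Otherwise, pass to a subsequence on which $2p/n^2\to\gamma\in(0,\infty]$. Then $n=o(p)$. In (6), take $q=p$ and choose $\rho_{\max}$ so small that Assumption 1 holds with probability tending to one. Tests with the stated properties would have average size at most $\alpha+o(1)$. By part 1 of Theorem 5, their average power would be at least $\Phi(-z_\alpha+t\sqrt{e(0)})-o(1)$. This contradicts parts 2 and 3 of that theorem. ∎
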